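# Attitude of a Tracking Formation in Space: a Trailer-or-Chaos Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the attitude of a tracking formation, which a shape controller leaves unregulated, when the target repeats a closed route slowly. We consider smooth, memoryless, coordinate-free laws in $\mathbb R^3$ that locally exponentially stabilize a non-collinear formation. Each law determines a $3\times3$ matrix, whose eigenvectors decide between two alternatives. Either the formation has a trailer axis, and on every route the entropy per lap tends to zero with the target speed, or every ball contains a route on which the entropy per lap is at least $\log 2$ at all small speeds. We also determine exactly when the lap maps approximate every diffeomorphism of $SO(3)$ isotopic to the identity. For the binocular law of Chang et al., extended to space, the formation is a bicycle in the slow limit if the two desired ranges are equal. If they differ, the target can approximate any such diffeomorphism, and can produce a strange attractor while the tracking error is arbitrarily small.

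## I. Introduction

This paper asks how tracking vehicles move once their tracking error has become small. Chang et al. [1] regulate two planar vehicles through their separation and the elliptic coordinates of the target, and bound the error by a multiple of the target speed. These variables describe a triangle but not its orientation. In the plane the orientation is a single angle, which leaves no room for chaos under periodic forcing. In space it ranges over $SO(3)$, and an error bound does not say whether a periodic target produces orderly vehicle paths.

The free motion of a formation has been studied in other settings. Mou et al. [2] showed that mismatched distances set a planar rigid formation in rotation, and [3] uses mismatches for maneuvering. The paper [4] designs spatial followers that imitate a trailer. For the bicycle, a segment whose rear end moves along the segment, Foote [5] proved that a front path induces a Möbius map, and Levi and Tabachnikov [6] extended this to all dimensions. In fluid mechanics, ellipsoids without axial symmetry can tumble chaotically in a shear flow [7].

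The closest work in method is that of Agrachev and Sarychev [8]. They give a sufficient Lie-algebraic condition for approximating diffeomorphisms by controlled flows, and construct examples on Euclidean spaces, tori and the 2-sphere. Here the vector fields are dictated by the tracking law, the control must be a closed route, and the criteria are necessary and sufficient for the whole class of laws. To our knowledge this classification has not been considered before.

There are three contributions, all concerning slow targets and motions near a non-collinear formation. First, every law satisfying Assumption 1 either has a trailer axis or can be made chaotic (Theorem 1). Second, we characterize the laws for which the target can approximate every attitude map isotopic to the identity (Theorem 2). Third, the spatial binocular law is a bicycle for equal desired ranges and has this approximation property for all unequal ones (Theorem 3). We also treat gradient laws and give a modified binocular law that always has a trailer axis.

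## II. Preliminary and Problem Statement

### A. Binocular tracking in space

The vehicles obey $\dot p_i=u_i$ in $\mathbb R^3$, and the target is at $p_t$. For a pair $p_l,p_r$ not collinear with the target, write
$$p_r-p_l=2c\,b,\qquad p_t=\tfrac12(p_l+p_r)+x\,b+y\,j,$$
where $c,y>0$ and $b,j$ are orthonormal. Put $k=b\times j$. The elliptic coordinates are given by
$$x+iy=c\cosh\zeta,\qquad \zeta=\xi+i\eta,\quad \xi>0,\quad 0<\eta<\pi .$$
Let $n$ be the unit tangent at the target to the hyperbola $\eta=\text{const}$, pointing towards increasing $\xi$. The binocular law is
$$u_l=-v_\xi n+v_\eta j-v_c b,\qquad u_r=-v_\xi n-v_\eta j+v_c b, \tag{1}$$
with $v_c=\kappa_c(c^*-c)$, $v_\eta=\kappa_\eta(\eta^*-\eta)$, $v_\xi=\kappa_\xi(\xi^*-\xi)$ and positive gains.

**Remark 1.** The paper [1] is planar, and (1) applies its law in the current plane of the triangle. Knowledge of the side of the baseline, assumed there, becomes knowledge of $j$.

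### B. Coordinate-free laws and the attitude matrix

For $N\ge2$ vehicles, put $z_i=p_i-p_t$ and $z=(z_1,\dots,z_N)$, and consider a law $u=F(z)$. Rotations act on all components at once.

**Assumption 1:** The desired vectors $z_i^*$ span at least a plane. Near $\mathcal M=\{Rz^*:R\in SO(3)\}$, the map $F$ is smooth and $F(Rz)=RF(z)$ for all $R\in SO(3)$. Moreover $F(z^*)=0$, and $DF(z^*)$ has $3N-3$ eigenvalues with negative real part.

We call $R$ the *attitude*. The kernel of $DF(z^*)$ consists of the vectors $(\Omega\times z_i^*)_i$ with $\Omega\in\mathbb R^3$, and the range is complementary to it. Hence there is a unique $3\times3$ *attitude matrix* $K$ such that
$$(v+Kv\times z_i^*)_{i=1}^N\in\operatorname{range}DF(z^*)\quad\text{for all }v\in\mathbb R^3. \tag{2}$$

A *route* is a smooth 1-periodic map $\gamma:\mathbb R\to\mathbb R^3$, and the target moves by $p_t(t)=\gamma(\varepsilon t)$. Write $\hat a$ for the matrix of $w\mapsto a\times w$. For a matrix $M$ and a vector $v$, define a vector field on $SO(3)$ by
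$$X^M_v(R)=R\,\widehat{MR^Tv}.$$
The *route map* $P_\gamma$ is the time-one map of
$$dR/ds=X^K_{\gamma'(s)}(R). \tag{3}$$
It does not depend on the parametrization of $\gamma$. Closed polygons count as routes, since the target may stop smoothly at the vertices.

**Lemma 1.** Let Assumption 1 hold and fix a route $\gamma$. For small $\varepsilon>0$, the closed loop has a time-periodic invariant manifold $z=Rz^*+O(\varepsilon)$, $R\in SO(3)$, which attracts all solutions starting near $\mathcal M$. The *lap map* $P_{\gamma,\varepsilon}:SO(3)\to SO(3)$, that is, the period map on this manifold, tends to $P_\gamma$ in $C^r$ as $\varepsilon\to0$, for every finite $r$.

**Proof.** The closed loop is $\dot z_i=F_i(z)-\varepsilon\gamma'(s)$, $\dot s=\varepsilon$. At $\varepsilon=0$, the set $\mathcal M\times\mathbb R/\mathbb Z$ is a compact, normally attracting manifold of equilibria without boundary. By Fenichel's theorem [9], such a manifold persists as a locally unique attracting invariant manifold, with any prescribed finite smoothness jointly in the point and in small $\varepsilon$. The vector field on it, divided by $\varepsilon$, therefore converges in $C^r$. The limit is the projection of the perturbation onto the tangent space along the stable subspace.

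By (2), the projection of $(-v,\dots,-v)$ at $z^*$ is $(Kv\times z_i^*)_i$. By equivariance, the angular velocity at $Rz^*$ is $RKR^Tv$, which gives (3). ∎

### C. Problem statement

Let $h$ denote topological entropy, and let $\mathrm{Diff}_0$ be the group of smooth diffeomorphisms of $SO(3)$ isotopic to the identity.

**Problem 1 (Attitude under a periodic target).** For which laws can $h(P_{\gamma,\varepsilon})$ stay bounded away from zero as $\varepsilon\to0$? For which laws can the lap map approximate every element of $\mathrm{Diff}_0$?

The answers use two notions. A real unit eigenvector $a$ of $K$ is a *trailer axis* if the map induced by $K$ on $\mathbb R^3/\mathbb Ra\cong a^\perp$ commutes with the rotations of that plane. Equivalently, for some $s_0,s_1\in\mathbb R$,
$$Kw-s_0w-s_1\,a\times w\in\mathbb Ra\quad\text{for all }w. \tag{4}$$
It is a *symmetry axis* if it is also an eigenvector of $K^T$, that is, if $K$ commutes with the half-turn about $a$. Neither notion changes when a multiple of $I$ is added to $K$.

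## III. Attitude Dynamics under a Slow Periodic Target

### A. Motions generated by closed routes

Let $Y_a(R)=R\hat a$. Then $[Y_a,Y_{a'}]=Y_{a\times a'}$, and the function $w=R^Tv$ satisfies $Y_aw=w\times a$. With $w'=R^Tv'$, the bracket $[X^M_v,X^M_{v'}]$ therefore has body angular velocity
$$M(w'\times Mw)-M(w\times Mw')+Mw\times Mw'.$$
We have $Mw\times w'+w\times Mw'=((\operatorname{tr}M)I-M^T)(w\times w')$ and $Mw\times Mw'=(\operatorname{cof}M)(w\times w')$. Expressing the cofactor matrix by the Cayley–Hamilton theorem gives
$$[X_v^M,X_{v'}^M]=X^{Q(M)}_{v\times v'},\qquad Q(M)=(M+M^T)\big(M^T-(\operatorname{tr}M)I\big)+\tfrac12\big((\operatorname{tr}M)^2-\operatorname{tr}M^2\big)I. \tag{5}$$
Direct computation also gives
$$Q(M+\chi I)=Q(M)-2\chi M-\chi^2I,\qquad [X^I_v,X^M_{v'}]=-X^M_{v\times v'}. \tag{6}$$

Let $\mathcal L$ be the Lie algebra generated by the fields $X_v^K$, and put
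$$W=\{M: X^M_v\in\mathcal L\text{ for all }v\}.$$
This linear space contains $K$ and is closed under $Q$. The next lemma is the core of the classification.

**Lemma 2.** (i) If $K$ has no trailer axis, there is an orthonormal basis in which $W$ contains all diagonal matrices. (ii) If $K$ has no symmetry axis either, then $W$ contains all matrices, and $\mathcal L$ is $C^\infty$-dense in the vector fields on $SO(3)$.

The statements about $W$ are established in Proof A of the Appendix, and the density in Proof B. We pass from brackets to closed routes by the holonomy argument of Ambrose and Singer [10].

**Lemma 3.** Suppose that $K$ has no trailer axis, and let $U\subset\mathbb R^3$ be an open ball. Every finite composition of flows of fields in the $C^\infty$-closure of $\mathcal L$ is a $C^\infty$-limit of maps $P_\gamma$ with $\gamma$ in $U$.

**Proof.** The maps of closed polygons in $U$ based at its center form a group. Let $G$ be its closure in the diffeomorphism group, and let $\mathfrak g$ be the set of fields whose flows lie in $G$.

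If $g_t$ is a smooth curve in $G$ with $g_0=\mathrm{id}$ and $\dot g_0=X$, then $(g_{t/m})^m\to e^{tX}$ in $C^\infty$. This is the convergence of a consistent one-step scheme, applied to the flow and its variational equations. Hence $X\in\mathfrak g$. Taking $g_t=e^{tX}e^{tX'}$ shows that the closed set $\mathfrak g$ is a linear space.

Write $X_v=X_v^K$. Consider a short polygonal path from the center with edges $s_1v_1,\dots,s_mv_m$, whose map is $P=e^{s_mX_{v_m}}\circ\dots\circ e^{s_1X_{v_1}}$. Follow it, move by $tv$, retrace its translate backwards, and move by $-tv$. This closed polygon has the map $e^{-tX_v}\circ P^{-1}\circ e^{tX_v}\circ P$. Differentiating in $t$ gives $P^*X_v-X_v\in\mathfrak g$. Differentiating in $s_1,\dots,s_m$ at zero then gives
$$[X_{v_1},[\dots,[X_{v_m},X_v]\dots]]\in\mathfrak g\qquad(m\ge1).$$
Thus $[\mathcal L,\mathcal L]\subset\mathfrak g$. By Lemma 2(i) we have $I\in W$, so (6) gives $\mathcal L=[\mathcal L,\mathcal L]$. ∎

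### B. Trailer or chaos

**Theorem 1.** Let Assumption 1 hold.

(a) If $K$ has a trailer axis, then for every route $h(P_\gamma)=0$, and $h(P_{\gamma,\varepsilon})\to0$ as $\varepsilon\to0$.

(b) Otherwise every open ball contains a route such that $h(P_{\gamma,\varepsilon})\ge\log2$ for all sufficiently small $\varepsilon>0$.

**Proof.**

• *Step 1: the trailer case.* By (3) and (4), the direction $d=Ra$ satisfies
$$d'=s_0\,\gamma'\times d+s_1\big(\gamma'-(\gamma'\cdot d)d\big). \tag{7}$$
This is a conformal vector field on $S^2$. So $P_\gamma$ covers a Möbius map, which has zero entropy, and it maps the circles $\{R:Ra=d\}$ homeomorphically onto one another.

These circles have length $2\pi$. An $(m,\delta)$-separated subset of one of them cuts it into arcs, each of which has length at least $\delta$ at one of $m$ times. At each time there are at most $2\pi/\delta$ such arcs. The subset thus has at most $2\pi m/\delta$ points, and each fiber has zero entropy. Bowen's inequality [11, Theorem 17] bounds the entropy by that of the factor plus the supremum of the fiber entropies. Hence $h(P_\gamma)=0$.

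Yomdin's theorem [12], as stated in [13, (1.2)], says that on a compact 3-manifold
$$\limsup_{g\to f\text{ in }C^r}h(g)\le h(f)+\frac3r\lim_{m\to\infty}\frac1m\log^+\|Df^m\|_\infty .$$
Apply it to $f=P_\gamma$ using Lemma 1, and let $r\to\infty$. This proves (a).

• *Step 2: two twists.* Suppose that there is no trailer axis. We use a linked-twist construction in the spirit of [14]. Work in the basis $e_1,e_2,e_3$ of Lemma 2(i), with matrix units $E_{ij}$. Fix a unit vector $v$ and put $w=R^Tv\in S^2$. For $i=1,3$, let $\Phi_i$ be the time-$20\pi$ map of $X_v^{E_{ii}}\in\mathcal L$. It rotates $w$ about $e_i$ through the angle $-20\pi w_i$.

Define the disjoint compact sets
$$\Sigma_\pm=\{R:\ |w_1|\le\tfrac12,\ |w_3|\le\tfrac12,\ \pm w_2>0\}.$$
An *$i$-crossing* is a path in one of them along which $w_i$ takes both values $\pm\frac12$. We claim that if a continuous map $\Psi$ is uniformly close enough to $\Phi_3$, then the $\Psi$-image of every 3-crossing contains 1-crossings of both $\Sigma_+$ and $\Sigma_-$.

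Take a subpath on which $w_3$ runs from one end of $[-\frac14,\frac14]$ to the other without leaving it. The longitude $\arg(w_1+iw_2)$ changes along it by less than $\pi$, because $w_2$ keeps its sign. Along its $\Phi_3$-image the longitude changes by more than $9\pi$. Along its $\Psi$-image it therefore changes by more than $8\pi$, while $|w_3|<\frac12$.

This image has subpaths whose longitudes sweep exactly $[0,\pi]$ and $[\pi,2\pi]$ modulo $2\pi$. On each of them, $w_1$ runs between a value above $\frac12$ and a value below $-\frac12$. They contain the required crossings. The claim also holds with the indices 1 and 3 exchanged.

• *Step 3: all itineraries occur.* Let $P$ be uniformly close to $\Phi_1\circ\Phi_3$, and write $P=\Phi_1\circ(\Phi_1^{-1}\circ P)$. By Step 2, the $P$-image of every 3-crossing contains 3-crossings of both sets. By induction, all $2^m$ itineraries of length $m$ through $\Sigma_\pm$ occur. The two sets are a positive distance apart, so $h(P)\ge\log2$. Lemmas 3 and 1 give a route in the prescribed ball for which $P_{\gamma,\varepsilon}$ is such a map for all small $\varepsilon$. ∎

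**Remark 2.** In case (b), the shape error is $O(\varepsilon)$ and the target stays in an arbitrarily small ball. Nevertheless $p_i=p_t+Rz_i^*+O(\varepsilon)$, so the irregular motion of the vehicles takes place on the scale of the formation.

### C. Arbitrary attitude dynamics

Call a law *universal* if the following holds. For every $\Phi\in\mathrm{Diff}_0$, every finite $r$, every $C^r$-neighborhood of $\Phi$ and every open ball, there is a route in the ball whose lap maps lie in that neighborhood for all small $\varepsilon$.

**Theorem 2.** A law satisfying Assumption 1 is universal if and only if $K$ has neither a trailer axis nor a symmetry axis. For a universal law, every open ball contains a route for which, at all small $\varepsilon$, the lap map has a nonperiodic hyperbolic attractor. This attractor attracts an open set of initial vehicle positions.

**Proof.** Suppose that $K$ has neither axis. Every $\Phi\in\mathrm{Diff}_0$ is the time-one map of a smooth time-dependent field. It is therefore a $C^\infty$-limit of finite compositions of autonomous flows. Lemmas 2(ii), 3 and 1 give universality.

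If $a$ is a trailer axis, every $P_\gamma$ permutes the circles $\{Ra=d\}$. If $a$ is a symmetry axis with half-turn $g$, then $R(s)g$ solves (3) whenever $R(s)$ does, so every $P_\gamma$ commutes with $R\mapsto Rg$. Both properties pass to uniform limits in $\mathrm{Diff}_0$. Both fail for a flow map that is supported in a small ball and moves some point off its circle. By Lemma 1, the law is then not universal.

For the last statement, take Plykin's embedding of a disc into itself, which has a nonperiodic hyperbolic attractor [15], and form its product with a contraction of an interval. Choose the sign of the contraction so that the product preserves orientation. By the disc theorem, this embedding extends from a chart to an element of $\mathrm{Diff}_0$. Hyperbolic attractors persist under $C^1$-small perturbations, so universality supplies the route. The manifold of Lemma 1 is attracting, so the attractor has an open basin in the full system. ∎

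## IV. Results and Discussions

### A. The binocular law

In this subsection, stars on the desired values are omitted. The two ranges are $c(\cosh\xi\pm\cos\eta)$, and they are equal exactly when $\eta=\pi/2$.

**Theorem 3.** For $c>0$, $\xi>0$, $0<\eta<\pi$ and any positive gains, the law (1) satisfies Assumption 1.

(a) If $\eta=\pi/2$, then $K=\hat n/(c\sinh\xi)$, and Theorem 1(a) applies. In the slow limit the formation is a bicycle, with its front wheel at the target and its rear wheel at the midpoint of the vehicles.

(b) If $\eta\ne\pi/2$, the law is universal, and Theorem 1(b) applies.

**Proof.**

• *Step 1: stability.* Smoothness and equivariance are clear. In complex notation $n=\sinh\zeta/|\sinh\zeta|$. For a stationary target, (1) gives $\dot c=v_c$ and $\dot x+i\dot y=v_\xi n+iv_\eta\cosh\zeta$. Hence
$$c\,\dot\zeta=\frac{v_\xi}{|\sinh\zeta|}+(iv_\eta-v_c)\coth\zeta. \tag{8}$$
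In the order $(c,\eta,\xi)$ the linearization is triangular. Its diagonal entries are $-\kappa_c$, $-\kappa_\eta\operatorname{Re}(\coth\zeta)/c$ and $-\kappa_\xi/(c|\sinh\zeta|)$. All are negative because $\xi>0$.

• *Step 2: the attitude matrix.* Put $A=c\cosh\xi$, $B=c\sinh\xi$ and $q=k\times n$. Since $n$ is the normal to the ellipse with semi-axes $A,B$,
$$n=\ell\Big(\frac{x}{A^2}\,b+\frac{y}{B^2}\,j\Big),\qquad \ell=(xb+yj)\cdot n=\frac{c\sinh\xi\cosh\xi}{\sqrt{\sinh^2\xi+\sin^2\eta}}.$$
The range of $DF$ consists of the pairs (1) with arbitrary $v_\xi,v_\eta,v_c$. Let $\Omega=Kv$. The difference of the two conditions in (2) gives $\Omega\cdot j=0$. Their average gives $v-\Omega\times(xb+yj)=-v_\xi n$. Taking components along $k$ and $q$ yields
$$Kv=\frac{v\cdot k}{y}\,b+\frac{v\cdot q}{\ell}\,k. \tag{9}$$

• *Step 3: the axes.* In the orthonormal basis $(n,q,k)$,
$$Kn=0,\qquad Kq=\frac1\ell\,k,\qquad Kk=\frac{\ell x}{A^2y}\,n-\frac{\ell}{B^2}\,q.$$
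The eigenvalues are $0$ and $\pm i/B$, so $\mathbb Rn$ is the only real eigenline. It is a trailer axis exactly when $\ell=B$, and a symmetry axis exactly when $x=0$. Each condition is equivalent to $\eta=\pi/2$, and Theorem 2 gives (b).

If $\eta=\pi/2$, then $K=\hat n/B$. By (7), the midpoint $\gamma-Bd$, where $d=Rn$, has velocity $(\gamma'\cdot d)d$. This is the bicycle constraint. ∎

**Remark 3.** The matrix (9) does not involve the gains, so retuning them cannot remove the effect. If all motion is confined to one plane, as in [1], then (9) describes a planar bicycle of length $\ell$ for every $\eta\in(0,\pi)$. The two cases of Theorem 3 separate only in space.

**Remark 4.** A small change in (1) restores a trailer axis for all these formations: translate along $j$ instead of $n$. The first term of (8) becomes $iv_\xi/\sinh\zeta$. The real matrix taking $(v_\xi,v_\eta)$ to $c(\dot\xi,\dot\eta)$ then has positive diagonal entries and determinant $\sinh\xi\sin\eta/|\sinh\zeta|^2>0$. So Assumption 1 holds for all positive gains. The derivation of (9), with $n=j$, $q=-b$ and $\ell=y$, gives $K=\hat\jmath/y$.

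### B. Gradient laws

Let $F=-\nabla V$ satisfy Assumption 1, with $V$ rotation invariant. An example is the distance-based law of [16], used in space with the target as a node that does not cooperate. Put
$$m=\sum_i z_i^*,\qquad J=\sum_i\big(|z_i^*|^2I-z_i^*z_i^{*T}\big).$$

**Corollary 1.** If $m=0$, then $K=0$. If $m\neq0$, there is a trailer axis exactly when $w^TJ^{-1}w$ is constant on the unit circle of $m^\perp$. There is a symmetry axis exactly when $m$ is an eigenvector of $J$. In particular, Theorem 1(b) applies whenever the $z_i^*$ span only a plane and $m\ne0$.

**Proof.** Since $DF(z^*)$ is symmetric, its range is orthogonal to its kernel. Then (2) reads $m\times v+JKv=0$, so $K=-J^{-1}\hat m$.

For $m\ne0$, this matrix is similar to the nonzero skew matrix $-J^{-1/2}\hat mJ^{-1/2}$, so its only real eigenline is $\mathbb Rm$. The induced map on $m^\perp$ is a multiple of a quarter-turn, followed by the compression of $J^{-1}$ to $m^\perp$. This gives the first criterion. The second follows from $K^Tm=m\times J^{-1}m$.

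For a planar formation, the normal direction lies in $m^\perp$. Its moment of inertia is the sum of the two positive in-plane principal moments. Hence $w^TJ^{-1}w$ is strictly smaller there than in any in-plane direction. ∎

The trailer condition in Corollary 1 is the Hess–Appelrot condition for a heavy top [17], with the target as the fixed point and the vehicles as unit masses.

## V. Concluding Remarks

For laws satisfying Assumption 1, both parts of Problem 1 are decided by the real eigenvectors of one matrix. For the spatial binocular law, the dividing line is equality of the two desired ranges.

The routes are obtained by approximation. We give no bound on their length or on the admissible speed, and we do not claim that a typical route is chaotic. In the trailer case we prove that the entropy per lap tends to zero, not that it vanishes at positive speed. The corresponding classification for a target confined to the ground, with vehicles free to move in space, remains open.

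## VI. Appendix

**Proof A** (the space $W$ in Lemma 2). Suppose that $K$ has no trailer axis. By (6), the space $\widetilde W=W+\mathbb RI$ is closed under $Q$.

• *Step 1: an axisymmetric element.* Let $W_0$ be the space of traceless matrices in $\widetilde W$. It is nonzero, because a scalar matrix has a trailer axis.

There are $M\in W_0\setminus\{0\}$ and $\nu\in\mathbb R$ with $Q(M)\equiv\nu M$ modulo $I$, by the following standard argument (cf. [18]). The claim is trivial if $\dim W_0=1$. If it failed in higher dimension, the normalized traceless part of $Q$ would be an even self-map of the unit sphere of $W_0$ that never sends $M$ to $-M$. It would be homotopic to the identity, whereas an even map has even degree.

Split $M=S+C$ into symmetric and skew parts. By (5), $Q(M)\equiv2S(S-C)$, and taking symmetric parts gives $2S^2+[C,S]\equiv\nu S$. The matrix $[C,S]$ is orthogonal to $I$, $S$ and $S^2$ for the trace inner product, so it vanishes. Then $2S^2-\nu S$ is scalar, and $S$ has at most two distinct eigenvalues. Either $S=0$, or $C$ is a multiple of $\hat e$ for the simple eigenvector $e$ of $S$. In both cases $M$ commutes with all rotations about some axis, which we take as $e_3$.

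• *Step 2: coordinates.* Identify $e_3^\perp$ with $\mathbb C$. Modulo $I$, every matrix has a unique representative
$$\begin{pmatrix}D&\beta\\ \alpha^T&0\end{pmatrix},\qquad Dw=\lambda w+\mu\bar w,$$
which we denote by $(\lambda,\mu,\alpha,\beta)\in\mathbb C^4$. The vector $e_3$ is a trailer axis exactly when $\mu=\beta=0$. It is a symmetry axis exactly when $\alpha=\beta=0$.

Write $\lambda=\rho+i\tau$ and $\sigma=\alpha+\beta$. Block multiplication in (5) shows that $Q$ sends this representative to the class
$$\begin{aligned}\lambda'&=2|\mu|^2-2\rho\lambda+\tfrac12\sigma\bar\beta-\operatorname{Re}(\sigma\bar\alpha),&\mu'&=2i\tau\mu+\tfrac12\sigma\beta,\\ \alpha'&=-\bar\lambda\sigma+\mu\bar\sigma,&\beta'&=-2\rho\beta+2\mu\bar\alpha.\end{aligned} \tag{10}$$
The real space $\mathcal V=\widetilde W/\mathbb RI$ is closed under this quadratic map and under its polarization. By Step 1 it contains $(\lambda_0,0,0,0)$ for some $\lambda_0=\rho_0+i\tau_0\ne0$. So $\mathcal V$ is invariant under the real linear map
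$$T(\lambda,\mu,\alpha,\beta)=\big(-2\rho_0\lambda-2\rho\lambda_0,\ 2i\tau_0\mu,\ -\bar\lambda_0\sigma,\ -2\rho_0\beta\big).$$

• *Step 3: $(1,0,0,0)\in\mathcal V$.* This is clear if $\tau_0=0$. Otherwise $\mathbb C^4$ is the direct sum of three $T$-invariant subspaces:

- the $\mu$-plane, with eigenvalues $\pm2i\tau_0$;
- the $\alpha$-plane, with eigenvalues $-\rho_0\pm i\tau_0$;
- $Z=\{\mu=0,\ \lambda_0\alpha=\bar\lambda_0\beta\}$, with real eigenvalues $-4\rho_0$ and $-2\rho_0$.

The three spectra are disjoint, so $\mathcal V$ is the sum of its intersections with these subspaces. If it meets either plane nontrivially, then (10) gives $(2|\mu|^2,0,0,0)$ or $(-|\alpha|^2,0,0,0)$, as required.

Suppose instead that $\mathcal V\subset Z$. Then $K=(\lambda,0,\alpha,\beta)$, with $\beta\ne0$ because $e_3$ is not a trailer axis. Its image under (10) has $\mu'=0$, so $\sigma=0$. Since $K\in Z$, this forces $\bar\lambda_0=-\lambda_0$, and hence $Z=\{\mu=\sigma=0\}$. Now $0=\alpha'+\beta'=-2\rho\beta$, so $\rho=0$. Thus $K$ is skew-symmetric modulo $I$ and has a trailer axis, a contradiction.

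• *Step 4: the diagonal matrices.* We may now take $\lambda_0=1$. Then $T$ is diagonalizable with eigenvalues $-4,-2,-1,0$. Its spectral projections for $0$ and $-1$ are
$$(\lambda,\mu,\alpha,\beta)\mapsto(0,\mu,0,0),\qquad(\lambda,\mu,\alpha,\beta)\mapsto(0,0,\alpha-\beta,0), \tag{11}$$
and both preserve $\mathcal V$.

Some element of $\mathcal V$ has $\mu\neq0$. Indeed, if $K$ has $\mu=0$, then it has $\beta\ne0$. By (11), $(\lambda,0,\beta,\beta)\in\mathcal V$, and the image of this element has $\mu'=\beta^2\neq0$.

Hence $\widetilde W$ contains $I$, $E_{33}$ and a nonzero traceless symmetric matrix supported on $e_3^\perp$. In an eigenbasis of the latter, these span the diagonal matrices.

Write $E_{ii}=M_i+\chi_iI$ with $M_i\in W$. Since $Q(E_{ii})=0$, (6) gives $\chi_i^2I\in W$. If some $\chi_i\ne0$, then $I\in W$. If all vanish, then $I=\sum_iE_{ii}\in W$. So $W=\widetilde W$, which proves (i).

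• *Step 5: all matrices.* Suppose also that $K$ has no symmetry axis. The second map in (11) is $\Pi_3$, where $\Pi_i(M)=E_{ii}(M-M^T)$. Since all $E_{ii}$ lie in $W$, all three maps $\Pi_i$ preserve $W$.

The matrix $K$ is not symmetric, so after relabeling the axes $K_{12}\ne K_{21}$. Then
$$\Pi_2\Pi_1K=(K_{21}-K_{12})E_{21},\qquad \Pi_1E_{21}=-E_{12}.$$
Thus $\mathcal V$ contains every $(\lambda,\mu,0,0)$. As $e_3$ is not a symmetry axis, it also contains a nonzero $(0,0,\alpha,\beta)$.

By polarization of (10), the space of such pairs $(\alpha,\beta)$ is invariant under
$$(\alpha,\beta)\mapsto(i\sigma,0),\qquad(\alpha,\beta)\mapsto(\bar\sigma,2\bar\alpha).$$
By (11) it is also invariant under $(\alpha,\beta)\mapsto(\alpha-\beta,0)$. One of $\alpha\pm\beta$ is nonzero, so the space contains a nonzero pair $(\alpha,0)$. The first displayed map then gives the whole $\alpha$-plane, and the second gives the $\beta$-plane. Hence $W$ contains all matrices. ∎

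**Proof B** (density in Lemma 2(ii)). For a unit vector $v$, put $f_a(R)=v\cdot Ra$, so that $Y_af_b=f_{a\times b}$. Here $a,b,c$ denote vectors in $\mathbb R^3$. Since $W$ contains all matrices, $f_bY_a=X_v^{ab^T}\in\mathcal L$ for all $a,b$.

For a positively oriented orthonormal triple $(a,b,c)$ and an integer $m\geq0$,
$$[f_aY_a,\ f_a^mf_bY_a]=f_a^{m+1}f_cY_a,\qquad [f_a^mf_bY_a,\ f_cY_a]=(f_a^{m+2}-f_a^m)Y_a .$$
By induction, the first identity gives $f_a^mf_bY_a\in\mathcal L$ for all $m$ and all $b\perp a$. Summing the second identity with $m=0$ over $v=e_1,e_2,e_3$ gives $-2Y_a\in\mathcal L$. Starting from $Y_a$ and $f_aY_a$, the second identity now gives $f_a^mY_a\in\mathcal L$ for all $m$. By homogeneity in $a$ and linearity in $b$, we obtain $f_a^mf_bY_a\in\mathcal L$ for all $a,b\in\mathbb R^3$.

The family $f_a^{m+1}Y_a$ is polynomial in $a$, so its derivative in the direction $b$ also lies in $\mathcal L$. This derivative is
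$$(m+1)f_a^mf_bY_a+f_a^{m+1}Y_b .$$
Therefore $(v\cdot Ra)^mY_b\in\mathcal L$ for all $v,a,b$ and all $m\ge0$.

The functions $(v\cdot Ra)^m$ span the matrix coefficients of the symmetric powers of $\mathbb R^3$, and these powers contain every irreducible representation of $SO(3)$. By the Peter–Weyl theorem their span is dense in $C^\infty(SO(3))$. Since $Y_{e_1},Y_{e_2},Y_{e_3}$ form a global frame, $\mathcal L$ is dense. ∎
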